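# The Maximal Discrepancy Between Loss Histograms in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** One proposal for estimating the VC dimension in regression cuts the loss into $m$ bins and compares two samples of size $n$ bin by bin. We ask how far apart a class of VC dimension $d$ can make the two loss histograms, and we find the answer, up to universal constants, for every symmetric norm. When $n\ge md$, it is $\sqrt{md/n}$ in total variation, with no logarithm, and $\sqrt{d\ln\ln m/n}$ in the Euclidean norm. We also find the corresponding rates for linear models.

## 1. Complexity and Discretized Losses

A common way to assess the complexity of a model class is to split a sample in two and see how different the class can make the halves look. Vapnik, Levin and Le Cun (1994) proposed to measure the VC dimension of a class of classifiers by fitting a curve to the expected maximal difference between two error rates. McDonald, Shalizi and Schervish (2011) proved concentration for this estimator, taking the curve to be exact.

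Mpoudeu and Clarke (2018) carried the method over to regression by cutting the range $[0,B)$ of the loss into $m$ bins. Their analysis takes a separate supremum in each bin and leads to a bound of order $m\sqrt{(d\ln(2ne/d)+\ln m)/n}$. Their algorithm adds up the absolute differences between the halves over the bins, so it computes a distance between two *loss histograms*. The curve fitted to this distance, $c\sqrt{(d/n)\ln(2ne/d)}$, does not involve $m$.

This raises a question: how far apart can the two histograms be when one parameter has to serve all the bins? Let $\delta(\alpha)\in\mathbb R^m$ be the difference between the two vectors of bin frequencies at the parameter $\alpha$. For a vector $x$, let $x_{(k)}$ be the $k$-th largest of the numbers $|x_j|$, and put

$$\Psi(x)=\sum_k\frac{x_{(k)}^2}{\ln\big(e+1/(k\,x_{(k)}^2)\big)}.$$

We prove that for $m\ge3$, $n\ge d\ge1$ and every symmetric norm,

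$$\sup\ E\sup_\alpha\|\delta(\alpha)\|\ \asymp\ \max\Big\{\|x\|:\ \|x\|_1\le1,\ \Psi\big(\sqrt{n/d}\,x\big)\le1\Big\}.\tag{1}$$

The outer supremum is over all distributions and all loss classes of VC dimension at most $d$. The implied constants do not depend on $m$, $n$, $d$ or the norm. The table gives two cases for $n\ge md$, next to the rates we obtain for linear least squares with freely chosen bins.

| Norm | VC dimension $d$ | Linear model, $d$ coefficients |
|---|---|---|
| $\ell_1$ | $\sqrt{md/n}$ | $\sqrt{(m+d\ln m)/n}$ |
| $\ell_2$ | $\sqrt{d\ln\ln m/n}$ | $\sqrt{(d+\ln\ln m)/n}$ |

Two lines of earlier work are close to (1). The first concerns families of partitions. The inequality of Lugosi and Nobel (1996) gives $\sqrt{md\ln n/n}$ in the $\ell_1$ norm. Chaining improves this to $\sqrt{md\ln m/n}$, by way of the bound $O(kd\ln k)$ of Blumer et al. (1989) on the VC dimension of $k$-fold unions. For general unions that logarithm is necessary; see Eisenstat and Angluin (2007) and Csikós, Mustafa and Kupavskii (2019). Helmbold, Sloan and Warmuth (1990) avoid it for nested differences of intersection-closed classes. Giné and Koltchinskii (2006) and Baraud (2016) treat the same function classes as we do, but bound means rather than histograms.

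The second line concerns the variation of one empirical distribution function, which corresponds to $d=1$. Dudley (1992) showed that the $p$-variation of the empirical process is bounded in probability for $p>2$. Qian (1998) found its order for $p\le2$, including the order $\ln\ln n$ at $p=2$, and Lewko and Lewko (2015) found the exact constant at $p=2$ for random walks. For Brownian motion, Taylor (1972) identified the exact variation function $t^2/\ln\ln(1/t)$, and the martingale inequality of Pisier and Xu (1988) gives a weak $\ell_2$ bound on the increments. Formula (1) extends the orders found by Dudley and Qian to every VC dimension and every number of bins. To our knowledge, the description for general symmetric norms is new even when $d=1$.

For the upper bound, we use the fact that the level sets of one loss are nested. Counting them by bisection shows that unions of $k$ bins have VC dimension $O(kd)$. We then use the fact that bins with discrepancies of different sizes must share one unit of probability. For the lower bound, we need large fluctuations at all scales at once, in an order that does not depend on the data. A Cantor-type construction provides them, and the fixed order lets $d$ independent copies reinforce one another.

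Sec. 2 derives the upper bound in (1) and Sec. 3 shows that it is attained. In Sec. 4 we evaluate (1) for the $\ell_p$ norms and for the distance used by Mpoudeu and Clarke. Sec. 5 treats linear models, and Sec. 6 discusses the results.

## 2. Deriving an upper bound on the discrepancy between histograms

In Subsec. 2.1 we count the ways a loss class can distribute a sample over bins. In Subsec. 2.2 we turn the count into one inequality for all parameters and all choices of bins.

### 2.1 Extension of Sauer's lemma to discretized losses

Let $Z_1,\dots,Z_{2n}$ be IID with law $P$. Let $P_n$ and $P_n'$ be the empirical measures of the two halves, and let $\bar P=(P_n+P_n')/2$. Let $\mathcal Q=\{Q(\cdot,\alpha):\alpha\in\Lambda\}$ be a class of real-valued losses. As in Vapnik (1998), its VC dimension is that of its level sets

$$\{z:Q(z,\alpha)\ge t\},\qquad \alpha\in\Lambda,\ t\in\mathbb R.$$

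Classes for which this is finite are also called VC-major. We assume that all suprema are measurable. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

A *binning* is a list $I=(I_1,\dots,I_m)$ of disjoint nonempty intervals of the form $[a,b)$. Its discrepancy vector $\delta(\alpha,I)$ has coordinates

$$\delta_j(\alpha,I)=(P_n-P_n')\{z:Q(z,\alpha)\in I_j\}.$$

The same $\alpha$ is used on both halves, as in Vapnik, Levin and Le Cun (1994). The definition displayed by Mpoudeu and Clarke allows two unrelated parameters, but that supremum cannot tend to zero if two parameters have different risks. We return to this in the Remark after Theorem 5.

Let $\mathcal U_k$ be the class of sets $\{z:Q(z,\alpha)\in I_1\cup\dots\cup I_j\}$, where $\alpha\in\Lambda$ and $(I_1,\dots,I_j)$ is any binning with $j\le k$.

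**Proposition 1.** *Suppose $\mathcal Q$ has VC dimension at most $d$, and let $M$ be a power of two. On any $N$ points, the chains $A_1\supseteq\dots\supseteq A_{M-1}$ of level sets have at most*

$$\Big(4e\Big(1+\frac{N}{Md}\Big)\Big)^{Md}$$

*distinct traces. Consequently, $\mathcal U_k$ has VC dimension at most $28kd$.*

**Remark:** Counting each set separately gives $N/d$ in place of $N/(Md)$, which is the source of the logarithm for general unions. With an unspecified constant, the bound $O(kd)$ can also be extracted from the entropy theorem of Rudelson and Vershynin (2006). The proof below is elementary.

**Proof.** Put $\phi(N)=d\ln(e(1+N/d))$. By Sauer's lemma, the level sets have at most $e^{\phi(N)}$ traces on $N$ points. We claim that for $M=2^r$ the logarithm of the number of traces of chains is at most

$$\phi_r(N)=\sum_{i=0}^{r-1}2^i\phi(N/2^i).$$

This is trivial for $r=0$. For $r\ge1$, first choose the trace of the middle set. Say it contains $N_1$ points and omits $N_2$. The sets below it are determined by their traces on the $N_1$ points, and the sets above it by their traces on the $N_2$ points. Since $\phi_{r-1}$ is concave,

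$$\phi(N)+\phi_{r-1}(N_1)+\phi_{r-1}(N_2)\le\phi(N)+2\phi_{r-1}(N/2)=\phi_r(N),$$

and the claim follows by induction.

Now $\phi(N/2^i)\le\phi(N/M)+(r-i)d\ln2$, while $\sum_{i<r}2^i\le M$ and $\sum_{i<r}(r-i)2^i\le2M$. This gives the stated count.

A member of $\mathcal U_k$ has the form $\bigcup_{j\le k}(A_{2j-1}\setminus A_{2j})$ for a chain of $2k$ level sets. So we may take $M\le4k$. If $\mathcal U_k$ shatters $N=uMd$ points, then $2^u\le4e(1+u)$, which forces $u<7$. ∎

### 2.2 A set that contains all the discrepancy vectors

For $u>0$ define

$$L(u)=\ln(e+1/u),\qquad g(u)=u/L(u),\qquad h(u)=uL(u),$$

and let $g(0)=h(0)=0$. Both $g$ and $h$ are increasing. The function $h$ is concave, being the perspective of $t\mapsto\ln(e+t)$. The two are nearly inverse:

$$u\le h(g(u)),\qquad g(h(u))\le2u.\tag{2}$$

The first inequality holds because $g(u)\le u$. For the second, $e+1/h(u)\ge(e+1/u)/L(u)$ gives $L(h(u))\ge L(u)-\ln L(u)\ge L(u)/2$.

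In this notation $\Psi(x)=\sum_kk^{-1}g(kx_{(k)}^2)$, where vectors are padded with zeros when necessary. The function $\Psi$ increases with each $|x_j|$, and $\Psi(\lambda x)\le\lambda^2\Psi(x)$ for $0\le\lambda\le1$. Also,

$$\Psi(y)\le1\quad\Longrightarrow\quad\sum_{s\ge0}g\big(4^{s-1}y_{(4^s)}^2\big)\le2.\tag{3}$$

Indeed, the term $s=0$ is at most $\Psi(y)$. For $s\ge1$, the ranks $4^{s-1}\le k<4^s$ satisfy $ky_{(k)}^2\ge4^{s-1}y_{(4^s)}^2$, and their reciprocals sum to at least one.

We also need a localized VC inequality. It is of a standard type (compare Giné and Koltchinskii, 2006), and we give the derivation to fix the form we use.

**Proposition 2.** *Let $\mathcal U$ be a class of sets of VC dimension at most $v$, where $v\ge1$. With probability at least $1-e^{-v}$, every $U\in\mathcal U$ satisfies*

$$|(P_n-P_n')U|\le C\sqrt{\frac vn\,h(\bar PU)}.$$

**Proof.** Exchanging $Z_i$ with $Z_{n+i}$ changes neither $\bar P$ nor the law of the sample. So it suffices to fix the sample and bound

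$$X_U=n^{-1/2}\sum_{i\le n}\sigma_i\big(1_U(Z_i)-1_U(Z_{n+i})\big),$$

where the $\sigma_i$ are independent fair signs. This process has subgaussian increments for the $L_2(\bar P)$ metric, and $X_\emptyset=0$.

We use two results of Dudley (Vershynin, 2018, Theorems 8.3.18 and 8.1.6). First, the covering numbers of $\mathcal U$ satisfy $\ln\mathcal N(\epsilon)\le Cv\ln(2/\epsilon)$ for $\epsilon<1$. Second, with probability at least $1-2e^{-t^2}$, the oscillation of the process on a given index set is at most $C\big(\int\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon+t\cdot\mathrm{diam}\big)$.

For each integer $r\ge0$, apply these to $\{U:\bar PU\le2^{-r}\}\cup\{\emptyset\}$ with $t^2=v+r+2$. This gives $|X_U|\le C\sqrt{v(r+1)2^{-r}}$ on that set. The failure probabilities sum to less than $e^{-v}$. If $\bar PU>0$, choose $r$ with $2^{-r-1}<\bar PU\le2^{-r}$, so that $(r+1)2^{-r}\le Ch(\bar PU)$. If $\bar PU=0$, then $X_U=0$. ∎

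**Theorem 3.** *Suppose $\mathcal Q$ has VC dimension at most $d$, where $d\ge1$, and let $u\ge0$. With probability at least $1-e^{-u}$,*

$$\Psi\left(\sqrt{\frac{n}{C(d+u)}}\ \delta(\alpha,I)\right)\le1$$

*for all $\alpha\in\Lambda$ and all binnings $I$, with any number of bins.*

**Remark:** A bound on $\Psi$ does not follow from Taylor's condition and the weak $\ell_2$ condition together. Let $y$ have $4^s$ entries equal to $2^{-s}$ for each $s=2^{i^2}$, $i\ge1$. Then $\sum_ky_k^2/\ln\ln(1/y_k)$ and $\sup_kky_{(k)}^2$ are finite, but $\Psi(y)=\infty$.

**Proof.** Apply Proposition 2 to each class $\mathcal U_{4^s}$, $s\ge0$, with $v_s=28\cdot4^s(d+u)$. Proposition 1 permits this choice, and $\sum_se^{-v_s}\le e^{-u}$. We work on the event that all the conclusions hold.

Fix $\alpha$ and $I$, and rank the bins by $|\delta_j|$. For $4^s\le m$, let block $s$ consist of the bins with ranks in $(4^{s-1},4^s]$. Let $\mu_s$ be the $\bar P$-probability that the loss falls in block $s$. The blocks are disjoint, so $\sum_s\mu_s\le1$.

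Block $s$ has at least $\frac34 4^s$ bins. Those with $\delta_j\ge0$ define a set in $\mathcal U_{4^s}$ of $\bar P$-measure at most $\mu_s$, and so do the others. Therefore

$$4^s\delta_{(4^s)}\le C\sqrt{\frac{v_s}{n}\,h(\mu_s)}.\tag{4}$$

Put $y=\delta\sqrt{n/(C_1(d+u))}$, with $C_1$ a large constant. By (4), $ky_{(k)}^2\le h(\mu_s)$ whenever $4^s\le k<4^{s+1}$. The reciprocals of these ranks sum to at most 3, so (2) gives

$$\Psi(y)\le3\sum_sg(h(\mu_s))\le6.$$

Dividing $y$ by $\sqrt6$ completes the proof. ∎

## 3. Proof of Sharpness

We now show that Theorem 3 gives the right order in every symmetric norm. Subsec. 3.1 contains the construction for one sequence of signs, and Subsec. 3.2 combines $d$ copies of it.

### 3.1 Selecting intervals at all scales

Let $N$ be a power of two, let $\sigma_1,\dots,\sigma_N$ be independent fair signs, and write $\sigma(J)=\sum_{i\in J}\sigma_i$. An *ordered system* is a family of random disjoint intervals $J_k\subseteq\{1,\dots,N\}$, possibly empty, whose left-to-right order always agrees with one fixed ordering of the indices $k$. The intervals may depend on the signs and on auxiliary randomness.

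We will select intervals by repeated searches, and later searches will revisit regions examined by earlier ones. To make the searches independent, we base them on Haar coefficients. Write $\sigma_i=\operatorname{sign}\gamma_i$, with $\gamma_1,\dots,\gamma_N$ independent standard normals. Identify the index $i$ with $[i-1,i)$, and call a dyadic subinterval of $[0,N)$ of length at least 2 a *cell*.

For a cell $T$, let $H_T$ equal $|T|^{-1/2}$ on the left half of $T$, $-|T|^{-1/2}$ on the right half, and zero elsewhere. With the constant vector $N^{-1/2}$, these form an orthonormal basis. So the coefficients of $\gamma$ in this basis are independent standard normals. Write $\xi_T=\langle\gamma,H_T\rangle$.

**Algorithm #1. Inputs:** Powers of two $\ell_0>\ell_1>\dots>\ell_{S-1}\ge4$ such that the numbers $\eta_s=4^s\ell_s/N$ satisfy $\sum_s\eta_s\le2^{-11}$. Put $R_s=\lfloor\eta_s^{-1/2}\rfloor$.

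Stage 0 has the single gap $[0,N)$. For $s=0,\dots,S-1$, treat each gap $[a,a+G)$ of stage $s$ as follows.

1. If $G<N4^{-s}/2$, abandon the gap. All intervals that it and its descendants would have produced are empty.
2. Otherwise, for $q=1,2,3$, let $c_q$ be the largest multiple of $\ell_s$ not exceeding $a+qG/4$. The $q$-th *window* consists of the cells $[c_q+r\ell_s,\,c_q+(r+1)\ell_s)$ with $|r|\le R_s$.
3. In each window, choose the cell $T$ with the largest $|\xi_T|$, and let $r_q$ be its value of $r$.
4. For each chosen cell, output the half on which $\xi_TH_T>0$.
5. Remove the three chosen cells. The four remaining pieces are gaps of stage $s+1$.

Each window lies within distance $(R_s+1)\ell_s\le4\sqrt{\eta_s}\,G<G/8$ of its quarter point. Hence the windows of one stage are disjoint and lie inside their gaps, and all chosen cells are disjoint.

Counting empty intervals, stage $s$ outputs $3\cdot4^s$ intervals. We label them $J_k$, $4^s\le k<4^{s+1}$, according to their places in the tree of gaps. The tree fixes their left-to-right order, so they form an ordered system.

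**Proposition 4.** *For $s<S$ and $4^s\le k<4^{s+1}$, the output of Algorithm #1 satisfies*

$$E\,\sigma(J_k)\ge c\min\Big\{\ell_s,\ \sqrt{\ell_sL(\eta_s)}\Big\}.$$

**Remark:** A window covers only a fraction of order $\sqrt{\eta_s}$ of its gap. This is enough to gain the factor $\sqrt{L(\eta_s)}$. It also makes the variances of the relative changes in gap length summable, so the number of stages does not matter.

**Proof.** We first show that each gap is kept with probability at least $3/4$. Fix a path in the tree, let $G_s$ be the length of its gap at stage $s$, and put $Y_s=4^sG_s/N$. Suppose this gap is kept and the path passes to the piece between chosen cells $q$ and $q+1$, where $0\le q\le3$. With $r_0=r_4=0$,

$$G_{s+1}\ge G_s/4+(r_{q+1}-r_q)\ell_s-2\ell_s.$$

Thus $Y_{s+1}\ge Y_s+\zeta_s-8\eta_s$, where $\zeta_s=4\eta_s(r_{q+1}-r_q)$. Set $\zeta_s=0$ once the path is abandoned.

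No earlier stage has examined a cell of length $\ell_s$. So, given the earlier stages, $r_1,r_2,r_3$ are independent and uniform on $\{-R_s,\dots,R_s\}$. The $\zeta_s$ are therefore martingale differences with $E\zeta_s^2\le32\eta_s^2R_s^2\le32\eta_s$. By Kolmogorov's maximal inequality, all their partial sums exceed $-1/4$ with probability at least

$$1-16\cdot32\cdot2^{-11}=3/4.$$

On that event, induction gives $Y_s\ge1-\frac14-2^{-8}>\frac12$ along the whole path, so no gap on it is abandoned.

Next, let $\mathcal G$ record the cells chosen in stages $0,\dots,s$ and their coefficients. A given record occurs exactly when every unchosen coefficient in each window is smaller in absolute value than the chosen one. Hence, given $\mathcal G$, the unchosen coefficients are independent and symmetric, with variance at most one. Those not yet examined are standard normal.

Suppose the gap belonging to $J_k$ is kept. Let $T$ be the chosen cell containing $J_k$, and write $\ell=\ell_s$. For $i\in J_k$, the Haar expansion gives

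$$\gamma_i=b+V+W,\qquad b=|\xi_T|/\sqrt\ell.$$

Here $V$ collects the cells strictly inside $T$, and $W$ collects the cells strictly containing $T$ together with the constant vector.

The cells inside $T$ have not been examined. So, given $\mathcal G$, the variable $V$ is normal with variance $1-2/\ell\in[1/2,1]$. The cells containing $T$ have not been chosen, because chosen cells are disjoint. So, given $\mathcal G$, the variable $W$ is symmetric and independent of $V$, with variance at most $1/\ell\le1/4$.

It follows that $|W|\le1$ with conditional probability at least $3/4$. The density of $V$ is bounded below on $[-2,2]$. By symmetry,

$$E[\sigma_i\mid\mathcal G]=\Pr(|V+W|<b\mid\mathcal G)\ge c\min(1,b).$$

Summing over the $\ell/2$ points of $J_k$ gives $E[\sigma(J_k)\mid\mathcal G]\ge c\min(\ell,\sqrt\ell\,|\xi_T|)$.

Whether the gap is kept depends only on earlier stages. Given that it is kept, $|\xi_T|$ is the largest absolute value of $2R_s+1\ge\eta_s^{-1/2}$ independent standard normals. It therefore exceeds $c\sqrt{L(\eta_s)}$ with probability at least $1/2$. If the gap is abandoned, $\sigma(J_k)=0$. Taking expectations gives the result. ∎

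### 3.2 The worst-case discrepancy

A norm on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is nondecreasing in each $|x_j|$. Define

$$K(\tau)=\{x\in\mathbb R^m:\|x\|_1\le1,\ \Psi(\sqrt\tau\,x)\le1\},\qquad\rho(\tau)=\max_{x\in K(\tau)}\|x\|.$$

Let $\mathcal Q_d$ be the class of all functions from $\{1,\dots,d\}\times[0,1]$ to $[0,B)$ that are nondecreasing in the second argument. We call the first argument the *group*. The level sets shatter one point from each group, but never two points from the same group. So $\mathcal Q_d$ has VC dimension $d$.

**Theorem 5.** *Let $m\ge3$ and $n\ge d\ge1$, and let $\|\cdot\|$ be a symmetric norm on $\mathbb R^m$.*

1. *For every $P$ and every $\mathcal Q$ of VC dimension at most $d$,*
$$E\sup_{\alpha,I}\|\delta(\alpha,I)\|\le C\rho(n/d),$$
*where $I$ ranges over the binnings with $m$ bins.*
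2. *For $\mathcal Q_d$, the uniform law $P$, and any fixed binning $I$ with $m$ bins inside $[0,B)$,*
$$E\sup_\alpha\|\delta(\alpha,I)\|\ge c\rho(n/d).$$

**Remark:** This proves (1), and shows that choosing the bins from the data does not change the worst-case order. By Jensen's inequality and the triangle inequality, replacing $P_n'$ by $P$ changes each expectation by at most a factor of two. So part 1 also bounds the difference between the histograms of two different fitted models, once each is centered at its population histogram.

**Proof.** We always have $\|\delta\|_1\le2$. By Theorem 3, with probability at least $1-e^{-u}$ all the vectors $\delta(\alpha,I)$ lie in $C\sqrt{1+u}\,K(n/d)$. Integrating over $u$ proves part 1.

For part 2, denote the left side by $\Delta$ and number the bins in increasing order.

*Step 1: reduction to independent signs.* Let $f_Q(z)\in\mathbb R^m$ be the vector of bin indicators of $Q(z)$, and put

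$$\mathcal R=E\sup_{Q\in\mathcal Q_d}\Big\|\frac1n\sum_{i\le n}\sigma_if_Q(Z_i)\Big\|.$$

Note that $\|Pf_Q\|\le\|e_1\|$. Symmetrizing and then averaging over the second half of the sample gives

$$\Delta\ge E\sup_Q\Big\|\frac1n\sum_{i\le n}\sigma_i\big(f_Q(Z_i)-Pf_Q\big)\Big\|\ge\mathcal R-\frac{\|e_1\|}{\sqrt n}.$$

A single $Q$ that gives one bin probability $1/2$ shows that $\Delta\ge c\|e_1\|/\sqrt n$. Hence $\mathcal R\le C\Delta$.

*Step 2: adding the groups.* Let $N$ be the power of two with $n/(2d)<N\le n/d$, and let $m'=\lfloor(m-1)/2\rfloor$. We claim that every ordered system of at most $m'$ intervals in $\{1,\dots,N\}$ satisfies

$$\mathcal R\ge\frac1{4N}\big\|\big(E\sigma(J_k)\big)_k\big\|.\tag{5}$$

The number of points $Z_1,\dots,Z_n$ in a given group is binomial with mean $n/d$. It is therefore at least $N$ with probability $\pi\ge1/2$. In each group where this happens, apply the system to the signs of the $N$ leftmost points.

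Send the interval that comes $r$-th in the fixed ordering to bin $2r$. Send every other point of the group to bin $2r+1$, where $r$ is the position in that ordering of the last nonempty interval to its left, or $r=0$ if there is none. Send the remaining groups to bin 1. This assignment is nondecreasing within each group and uses at most $m$ bins. The sample points are almost surely distinct, so some $Q\in\mathcal Q_d$ realizes it.

If $J_k$ comes $r$-th in the ordering, then coordinate $2r$ of $n^{-1}\sum_i\sigma_if_Q(Z_i)$ has expectation $(\pi d/n)E\sigma(J_k)$. Since $\pi d/n\ge1/(4N)$, Jensen's inequality gives (5).

*Step 3: choosing the inputs.* Take $x\in K(n/d)$ with $\|x\|=\rho(n/d)$ and $x_1\ge x_2\ge\dots\ge0$. Replace $x_k$ by zero for $k>m'$. Since $m\le4m'$, we still have $\|x\|\ge\rho(n/d)/4$. Also $\Psi(\sqrt Nx)\le1$. Define

$$\mu_s=g\big(4^{s-1}Nx_{4^s}^2\big)+4^{s-1}x_{4^s},\qquad F_s(\mu)=\min\Big\{N4^{-s}\mu,\ \sqrt{N4^{-s}h(\mu)}\Big\}.$$

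By (3), the first terms of the $\mu_s$ sum to at most 2. By monotonicity and $\|x\|_1\le1$, the second terms sum to at most 1. So $\sum_s\mu_s\le3$. By (2),

$$Nx_k\le4F_s(\mu_s)\qquad\text{for }k\ge4^s.\tag{6}$$

Let $\kappa=2^{-14}$, and put

$$\tilde\mu_s=\kappa\max_{t\ge s}2^{s-t}\mu_t,\qquad\lambda_s=N4^{-s}\tilde\mu_s.$$

Then $\sum_s\tilde\mu_s\le6\kappa<2^{-11}$ and $\lambda_{s+1}\le\lambda_s/2$. Let $S$ be the first index with $\lambda_S<4$. For $s<S$, let $\ell_s$ be the largest power of two not exceeding $\lambda_s$. These are valid inputs to Algorithm #1, and $\kappa\mu_s/2\le\eta_s\le\tilde\mu_s$.

*Step 4: the two parts of $x$.* Write $x=x'+x''$, where $x'$ contains the coordinates $k<4^S$. The function $F_s$ is increasing and concave, and it vanishes at zero. So Proposition 4 and (6) give

$$E\sigma(J_k)\ge cF_s(\eta_s)\ge c\,\frac\kappa2F_s(\mu_s)\ge c'Nx_k\qquad(4^s\le k<4^{s+1},\ s<S).$$

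Keeping only the intervals with $k\le m'$ and applying (5), we obtain $\|x'\|\le C\mathcal R$.

For $k\ge4^S$, inequality (6) gives $Nx_k\le4\lambda_S/\kappa<16/\kappa$. Thus the vector $\kappa Nx''/16$ has entries in $[0,1]$, and they sum to at most $w=\min(N,m')$. It is therefore a convex combination of zero-one vectors with at most $w$ ones. Its norm is at most $\|\mathbf 1_w\|$, where $\mathbf 1_w$ has exactly $w$ ones.

For $k\le w$, take $J_k=\{k\}$ if $\sigma_k=1$, and $J_k=\emptyset$ otherwise. Then (5) gives $\mathcal R\ge\|\mathbf 1_w\|/(8N)$, so $\|x''\|\le C\mathcal R$. Combining the two parts with Step 1 gives $\rho(n/d)\le C\Delta$. ∎

## 4. Analysis of the $\ell_p$ Norms

Theorem 5 reduces the problem to a deterministic maximization. We solve it for the $\ell_p$ norms, including the transition at $p=2$.

**Proposition 6.** *Let $1\le p\le\infty$, $\theta=1/p-1/2$, $\theta_+=\max(\theta,0)$ and $\bar m=\min(m,n/d)$. For the $\ell_p$ norm, with constants independent of $p$,*

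$$\rho(n/d)\asymp\sqrt{\frac dn}\ \bar m^{\theta_+}\sqrt{\ln\Big(e+\min\big\{\ln\bar m,\ 1/|\theta|\big\}\Big)}.$$

**Proof.** Put $\tau=n/d$, $S=\lfloor\log_4\bar m\rfloor$ and $A=\min\{S+1,\lceil1/|\theta|\rceil\}$, where $1/0=\infty$. It suffices to prove

$$\sqrt\tau\,\rho(\tau)\asymp4^{S\theta_+}\sqrt{\ln(e+A)}.$$

For $0\le s\le S$, let $j(s)=S-s$ if $\theta>0$, and $j(s)=s$ otherwise. Put $w_s=4^{-|\theta|j(s)}$, so that $4^{s\theta}=4^{S\theta_+}w_s$. Since $1-4^{-|\theta|}\ge|\theta|$, we have $W:=\sum_sw_s\le A$.

For the upper bound, let $x\in K(\tau)$ and $y=\sqrt\tau x$. Entries of $x$ with rank above $\bar m$ exist only if $\bar m=\tau$. They are at most $1/\tau$ in absolute value and have $\ell_1$ norm at most one. So they contribute at most $\bar m^\theta$ to $\|y\|_p$.

Let $\mu_s$ be the terms of the sum in (3). By (2), $y_{(4^s)}\le2^{1-s}\sqrt{h(\mu_s)}$. So the other entries contribute at most

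$$6\cdot4^{S\theta_+}\big\|\big(w_s\sqrt{h(\mu_s)}\big)_s\big\|_p\le6\sqrt2\cdot4^{S\theta_+}\Big(\sum_sw_sh(\mu_s)\Big)^{1/2}.$$

For $p\ge2$, this inequality follows from $w_s\le1$. For $p<2$, it follows from Hölder's inequality and $\sum_sw_s^{1/(2\theta)}\le2$. Finally, concavity gives $\sum_sw_sh(\mu_s)\le Wh(2/W)\le2\ln(e+A)$.

For the lower bound, take the $A$ values of $s$ with $j(s)<A$. For each of them put $y_k=2^{-s}\sqrt{h(1/A)}$ on the block $4^{s-1}<k\le4^s$, and let $y_k=0$ elsewhere. Entries of block $s$ have rank at most $4^s$, so $\Psi(y)\le Ag(h(1/A))\le2$. Also $\|y\|_1\le3\sqrt\tau$. Hence $y/(3\sqrt\tau)\in K(\tau)$.

On the chosen blocks $w_s\ge1/4$, so

$$\|y\|_p\ge\tfrac3{16}\,4^{S\theta_+}A^{1/p}\sqrt{h(1/A)}=\tfrac3{16}\,4^{S\theta_+}A^\theta\sqrt{\ln(e+A)}.$$

Since $A\le1+1/|\theta|$, we have $A^\theta\ge1/e$. ∎

Mpoudeu and Clarke use $m$ equal bins in $[0,B)$, indexed by $j=0,\dots,m-1$, and weight each frequency by the midpoint of its bin. This norm is not symmetric, but its worst case follows from the $\ell_1$ case.

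**Corollary 7.** *Let $m\ge3$ and $n\ge d\ge1$. Over all $P$ and all classes of VC dimension at most $d$ with values in $[0,B)$,*

$$\sup\ E\sup_\alpha\sum_{j=0}^{m-1}\frac{(2j+1)B}{2m}\,|\delta_j(\alpha)|\ \asymp\ B\min\Big\{1,\sqrt{\frac{md}n}\Big\}.$$

**Proof.** The weights are at most $B$, which gives the upper bound. The highest $\max(3,\lceil m/2\rceil)$ bins have weights at least $B/6$. Applying part 2 of Theorem 5 and Proposition 6 to those bins gives the lower bound. ∎

## 5. Application to Linear Models

The numerical work of Mpoudeu and Clarke uses $Q((x,y),\beta)=(y-\beta^Tx)^2$ with $\beta\in\mathbb R^d$. The class $\mathcal Q_d$ has $d$ free parameters for each bin, whereas a linear model shares its coefficients among all the bins. This gives smaller rates.

**Proposition 8.** *Let $m\ge3$ and $n\ge\max(m,d)$. For linear least squares, with $I$ ranging over the binnings with $m$ bins,*

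$$\sup_PE\sup_{\beta,I}\|\delta(\beta,I)\|_1\asymp\min\Big\{1,\sqrt{\frac{m+d\ln m}n}\Big\},$$

$$\sup_PE\sup_{\beta,I}\|\delta(\beta,I)\|_2\asymp\sqrt{\frac{d+\ln\ln m}n}.$$

**Proof.** We first show that $\mathcal U_k$ has VC dimension at most $C(k+d\ln2k)$. Membership in a set of $\mathcal U_k$ means that the residual $y-\beta^Tx$ lies in a union of at most $2k$ intervals. Recall that $H$ affine functions on $\mathbb R^q$ have at most $(C(1+H/q))^q$ sign patterns. Suppose $N$ points are shattered. We count patterns in two ways.

Choosing the weak ordering of the residuals and then the intervals gives

$$2^N\le(CN^2)^d\big(e(1+N/(4k))\big)^{4k},$$

so $N\le C(k+d\ln2d)$. Alternatively, treat the $4k$ endpoints as additional parameters. There are then $4kN$ affine functions on $\mathbb R^{d+4k}$, so $N\le C(d+k)\ln2k$. The first bound proves the claim when $k\ge d$, and the second when $k<d$.

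We have $\|\delta\|_1\le2\sup_{U\in\mathcal U_m}|(P_n-P_n')U|$. Applying Proposition 2 with $v=C(m+d\ln m)+u$ and integrating over $u$ gives the $\ell_1$ upper bound.

For $\ell_2$, use (4) with $v_s=C(1+u)(4^s+d(s+1))$. With probability at least $1-e^{-u}$, every $\beta$ and $I$ satisfy

$$\|\delta\|_2^2\le3\sum_{4^s\le m}4^s\delta_{(4^s)}^2\le\frac{C(1+u)}n\sum_{4^s\le m}\big(1+d(s+1)4^{-s}\big)h(\mu_s).$$

By concavity, $\sum_sh(\mu_s)\le\ln(e+1+\log_4m)$. The terms containing $d$ sum to at most $Cd$. Integrating over $u$ gives the $\ell_2$ upper bound.

For the lower bounds, first take $X=0$ and $Y$ uniform on $[0,1]$. Moving the bins produces every partition of the sample that $\mathcal Q_1$ produces with $m$ fixed bins. Theorem 5 and Proposition 6 then give $c\sqrt{m/n}$ in $\ell_1$ and $c\sqrt{\ln\ln m/n}$ in $\ell_2$.

For the remaining terms we use the familiar device of reading off binary digits. Let $q=\lfloor\log_2m\rfloor$, and consider the $dq$ points $(2^{-r}e_i,0)$ with $1\le i\le d$ and $0\le r<q$. Take the bins $[j^2,(j+1)^2)$, $0\le j<m$, and integers $0\le\beta_i<2^q$. The loss at $(2^{-r}e_i,0)$ falls in a bin with odd $j$ exactly when binary digit $r$ of $\beta_i$ is one. So the union of the odd bins shatters all $dq$ points. Likewise, the single bin $[1,4)$ shatters the $d$ points $(e_i,0)$.

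If $P$ is uniform on $v$ shattered points, with $2\le v\le n$, the expected largest discrepancy of a subset is

$$\tfrac12\sum_zE\big|(P_n-P_n')\{z\}\big|\ge c\sqrt{v/n}.$$

Take $v=\min(n,dq)$ for $\ell_1$ and $v=d$ for $\ell_2$. If $v=1$, the bounds from $X=0$ already suffice. ∎

## 6. Conclusions

Up to universal constants, the worst-case discrepancy between two loss histograms is described by one set, $K(n/d)$. A constant multiple of it contains every discrepancy vector with high probability, and one class and one distribution attain its radius in every symmetric norm. In particular, the worst-case order depends on $n$ and $d$ only through $n/d$, as the curve-fitting approach to VC dimension presumes.

For the distance that Mpoudeu and Clarke compute, the worst-case curve is $B\sqrt{md/n}$ once $n\ge md$. The number of bins therefore cannot be dropped from a distribution-free bound, although it costs only $\sqrt m$. The factor $\ln(2ne/d)$ does not appear. This matters for estimation, because that factor is the only part of their fitted curve that separates $d$ from the free leading constant.

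Our results concern suprema over a class, so they bound the fluctuations at fitted parameters without describing their typical size. We have not optimized the constants. We also leave open the case of general norms that depend on the order of the bins, where the freedom to arrange the intervals in Algorithm #1 is lost.
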